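\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}[section]
\newcommand{\df}{\doteq}
\newcommand{\magn}[1]{\left\vert #1 \right\vert}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\pa}{\mathbf{p}\alpha}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Convergence for Supervisory Output Prediction by Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Convergence for Supervisory Output Prediction}
\institute{}
\maketitle

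\begin{abstract}
When several prediction models are available for a bilinear system, a supervisor can learn online how to partition the input domain and which model to use on each subset. Chasparis and Natschl\"{a}ger proposed a two-level reinforcement scheme for this task, and showed by the ODE method that its strategies spend almost all of the time near the best partition and models. We prove their theorem from first principles, in discrete time. The proof follows one number per strategy vector, the probability of selecting the best action. It rests on one drift inequality, used first for the models and then for the partition, and it involves no differential equation, stationary point or weak-convergence theorem. It also gives an explicit neighborhood and a finite-time bound, and it does not need the models to have distinct performances.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
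\section{Introduction} \label{sec:Introduction}

A bilinear system is nearly linear while its inputs stay in a small set. It is therefore natural to predict its output by partitioning the input domain and assigning a model to each subset. Chasparis and Natschl\"{a}ger \cite{CN16} automated both choices with a supervisor that draws partitions and models at random, and reinforces them in proportion to their prediction performance. Their main result \cite[Theorem~1]{CN16} is that the supervisor's strategies concentrate near the best selection.

The proof in \cite{CN16}, which is the only one we know of, combines: a) \emph{a weak-convergence theorem} \cite[Theorem~8.4.1]{KY03}, which replaces the recursion by an ordinary differential equation (ODE), b) \emph{a Lyapunov function} away from the pure strategy profiles, c) \emph{a local expansion} near the suboptimal pure profiles, and d) \emph{two results on perturbed stationary points} and their stability \cite[Propositions~3.5--3.6]{CS12}. Yet the theorem only asserts that certain probabilities are usually close to one. This suggests a question: \emph{Can these probabilities be estimated directly?}

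We show that they can. \emph{While the probability of a wrong selection exceeds a small threshold, the weight of the best action drifts upward at a rate bounded away from zero.} Since that weight is bounded, a telescoping sum shows that the excess over the threshold is small on average. This applies at once to the models. It then applies to the partition, because the best partition is the most rewarding one as soon as its own models are mostly chosen correctly. The complete argument is in Section~\ref{sec:TechnicalDerivation}, and it invokes no outside result.

The reinforcement rule goes back to Cross \cite{Cross73} and to reward-inaction automata \cite{NT89}. Its mean motion is the replicator dynamics \cite{BS97}, and the perturbed form used here is from \cite{CS12}. Two-level hierarchies of automata in stationary environments were analyzed by weak convergence in \cite{TR85}. Chasparis \cite{Ch17} avoids the ODE method by means of invariant measures, but he assumes fixed utilities and lets the perturbation vanish at a fixed step size. Here the step size vanishes and the process need not be Markov. Our tools are classical. Freezing the state over short blocks is the usual averaging device of stochastic approximation \cite{KY03}, and telescoping the squared distance to a target set is Blackwell's argument \cite{Blackwell56}. Following the probability of the best action is also customary for bandit algorithms, e.g., with two arms and decreasing steps \cite{LP05,TV09}, or with many arms and independent rewards \cite{DW20}. A constant-step second-moment bound for a two-action rule with linear drift appears in \cite[Theorem~18]{Armstrong26}. What this paper adds is a one-sided estimate that covers both levels of the scheme and the whole simplex, so that no equilibrium has to be located.

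Section~\ref{sec:FrameworkObjective} recalls the scheme. Section~\ref{sec:Convergence} states the assumptions and the theorem, Section~\ref{sec:TechnicalDerivation} proves it, and Section~\ref{sec:Conclusions} concludes.

\emph{Notation:}
\begin{itemize}
\item $\mathbf{\Delta}(m)$ is the set of probability vectors on $m$ actions, $\vx[i]$ is the entry of $\vx$ for action $i$, and $\ve_i$ is the corresponding unit vector;
\item for $\vx\in\mathbf{\Delta}(m)$, the \emph{perturbed} vector $\vx^\lambda$ has entries $\vx^\lambda[i]\df(1-\lambda)\vx[i]+\lambda/m$;
\item $\mathcal{N}_\delta(X)$ is the closed Euclidean ball of radius $\delta$ about $X$;
\item $t_+\df\max\{t,0\}$, $\mathbb{I}$ is an indicator, and $\magn{A}$ is the size of a finite set $A$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Framework \& Objective} \label{sec:FrameworkObjective}

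\subsection{Framework}

We are given a finite set $\cM$ of prediction models and a finite set $\cP$ of partitions of the input domain. A partition $\vp$ consists of finitely many subsets $\alpha\in\cA(\vp)$. The \emph{performance} $r_{\pa,k}(S)\geq0$ is the score that model $S$ obtains on the subset $\alpha$ of $\vp$ in evaluation interval $k$, should it be selected. We write $\vr_k$ for the array of these random variables. In \cite{CN16} the score is the inverse of a mean squared prediction error. Neither this formula nor the bilinear dynamics enters the analysis, and $\vr_k$ may depend on the whole past.

As in \cite[proof of Proposition~1]{CN16}, the performances are uniformly bounded.

\subsection{Joint model \& partition selection}

The supervisor of \cite[Algorithm~3]{CN16} keeps a strategy $\vw_k\in\mathbf{\Delta}(\magn{\cP})$ over partitions, and a strategy $\vv_{\pa,k}\in\mathbf{\Delta}(\magn{\cM})$ over models for each $\vp$ and $\alpha$. Its \emph{state} $X_k\df(\vv_k,\vw_k)$ thus consists of
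$d\df1+\sum_{\vp\in\cP}\magn{\cA(\vp)}$
strategy vectors. Given a step size $\epsilon>0$ and a perturbation $\lambda\in(0,1)$, it repeats two steps.
\begin{enumerate}
\item (\emph{\textbf{selection}}) It draws a partition $\vp_k$ from $\vw_k^\lambda$. If $\vp_k=\vp$, it then draws a model $S_{\pa,k}$ from $\vv_{\pa,k}^\lambda$ for each $\alpha\in\cA(\vp)$. The draws use fresh randomness, so these are their conditional laws given $X_k$ and $\vr_k$.
\item (\emph{\textbf{update}}) With $\vp=\vp_k$, it sets
\begin{align}
\vv_{\pa,k+1} &= \vv_{\pa,k}+\epsilon\, r_{\pa,k}(S_{\pa,k})\,[\ve_{S_{\pa,k}}-\vv_{\pa,k}], \qquad \alpha\in\cA(\vp), \label{eq:UpdateV}\\
\vw_{k+1} &= \vw_k+\epsilon\sum_{\alpha\in\cA(\vp)}r_{\pa,k}(S_{\pa,k})\,[\ve_{\vp}-\vw_k]. \label{eq:UpdateW}
\end{align}
The model strategies of the other partitions do not change.
\end{enumerate}

\subsection{Objective}

We want to show that, for a \emph{fixed} small $\lambda$, the fraction of time that $X_k$ spends near the best selection tends to one, in a neighborhood that shrinks with $\lambda$. One update moves the state by $O(\epsilon)$, so a horizon of $K$ steps is long only if $\epsilon K$ is large. The relevant limit is therefore $\epsilon\to0$ with $\epsilon K\to\infty$. This is the time scale of the interpolation in \cite[Proposition~1]{CN16}.

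%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence Analysis} \label{sec:Convergence}

\subsection{Assumptions}

Let $\mathfrak{F}_k$ be the $\sigma$-algebra generated by the strategies and the input-output data up to index $k$. We use only that $X_k$ is $\mathfrak{F}_k$-measurable. Fix constants $r_{\pa,\infty}(S)\geq0$, the \emph{asymptotic performances}, with array $\vr_\infty$. For a length $n\geq1$, call $\{jn,\ldots,(j+1)n-1\}$ the $j$th \emph{block}, and define its \emph{bias} by
\[
\beta_j(\epsilon,n)\df\max_{\vp,\alpha,S}\;\EE\,\Bigg|\frac1n\sum_{k=jn}^{(j+1)n-1}\EE\big[r_{\pa,k}(S)-r_{\pa,\infty}(S)\,\big|\,\mathfrak{F}_{jn}\big]\Bigg|.
\]

\begin{assumption}[Mean asymptotic performance] \label{As:Mean}
There are block lengths $n_\epsilon$, with $\epsilon n_\epsilon\to0$ as $\epsilon\to0$, such that $\beta_j(\epsilon,n_\epsilon)\to0$ as $j\to\infty$ and $\epsilon\to0$.
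\end{assumption}
This is \cite[Assumption~4.1]{CN16}, needed here for just one choice of $n_\epsilon$. We take its two limits jointly. Section~\ref{sec:Discussion} explains why, and also treats the iterated limit.

\begin{assumption}[Best selection] \label{As:Best}
There are models $\vS^*=\{S_{\pa}^*\}$ and a partition $\vp^*$ such that, with $R_\infty(\vp,\vS^*)\df\sum_{\alpha\in\cA(\vp)}r_{\pa,\infty}(S_{\pa}^*)$,
\begin{enumerate}
\item[(H1)] $r_{\pa,\infty}(S_{\pa}^*)>r_{\pa,\infty}(S)$ for all $\vp$, $\alpha$ and $S\neq S_{\pa}^*$;
\item[(H2)] $R_\infty(\vp^*,\vS^*)>R_\infty(\vp,\vS^*)$ for all $\vp\neq\vp^*$.
\end{enumerate}
\end{assumption}
This is \cite[Assumption~4.3]{CN16}. We write $(\vv^*,\vw^*)$ for the state that puts all weight on $\vS^*$ and $\vp^*$. The remaining hypothesis of \cite{CN16}, that all models have distinct asymptotic performances, will not be used.

Dividing the performances by a constant and multiplying $\epsilon$ by it leaves (\ref{eq:UpdateV})--(\ref{eq:UpdateW}) unchanged. \emph{\textbf{From now on}}, we choose units in which all entries of $\vr_k$ and $\vr_\infty$ are at most $1/\max_{\vp}\magn{\cA(\vp)}$, and we take $\epsilon\leq1$. The strategies then remain probability vectors, and each entry moves by at most $\epsilon$ per step. We also fix $\gamma\in(0,1/2]$ such that the finitely many inequalities (H1)--(H2) all hold with a margin of at least $2\gamma$.

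\subsection{Convergence}

\begin{theorem}[Convergence] \label{Th:Convergence}
Let Assumption~\ref{As:Best} hold, let $0<\lambda\leq\gamma^2$, and set $\delta(\lambda)\df4\sqrt{d}\,\lambda/\gamma$. Let $\Phi$ be the fraction of the indices $k$ in a window $I=\{k_0,\ldots,k_0+K-1\}$ for which $X_k\notin\mathcal{N}_{\delta(\lambda)}(\vv^*,\vw^*)$.
\begin{enumerate}
\item[(a)] For every block length $n\geq1$ we have $\EE[\Phi]\leq C\cE$, where
\begin{equation} \label{eq:Error}
\cE\df\frac{1}{\epsilon K}+\epsilon n+\frac nK+\frac nK\sum_{j\in J}\beta_j(\epsilon,n).
\end{equation}
Here $J$ indexes the blocks contained in $I$, and $C$ depends only on $\lambda$, $\gamma$ and the sizes of $\cM$, $\cP$ and the sets $\cA(\vp)$.
\item[(b)] If Assumption~\ref{As:Mean} also holds, then $\Phi\to0$ in mean, and hence in probability, as $\epsilon\to0$ and $\epsilon K\to\infty$, uniformly in $k_0$.
\end{enumerate}
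\end{theorem}
\begin{proof}
See Section~\ref{sec:TechnicalDerivation}.
\end{proof}

Part (b) with $k_0=0$ is \cite[Theorem~1]{CN16}. Part (a) is a finite-time version of it. For example, if the biases vanish for $n=1$, then $\EE[\Phi]=O(\epsilon+1/(\epsilon K))$.

\subsection{Discussion} \label{sec:Discussion}

The text of \cite{CN16} asks for convergence in the mean as the blocks become long and late, while the formula in its Assumption~4.1 is printed with the iterated limit $\lim_{j\to\infty}\lim_{\epsilon\to0}$. The two remarks below concern that literal reading. They are not needed for the proof.

\emph{\textbf{In general, the iterated limit is too weak.}} It constrains only the first $o(1/\epsilon)$ steps, in which the state hardly moves. Take one partition, one subset and two models, with $\vv_0=(1/2,1/2)$ and $\vr_\infty=(1,1/2)$. Let $\vr_k=\vr_\infty$ if $\vv_k[1]\leq3/4$, and $\vr_k=(0,1/2)$ otherwise. Then $\vr_k=\vr_\infty$ for $k\leq1/(4\epsilon)$, so the inner limit is zero for every $j$ whenever $\epsilon n_\epsilon\to0$. However, $\vv_k[1]$ cannot increase while it exceeds $3/4$. Hence $\vv_k[1]\leq3/4+\epsilon$ for all $k$, and the conclusion fails. Some uniformity in $\epsilon$ is thus indispensable, and the joint limit supplies it.

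\emph{\textbf{If the biases do not depend on $\epsilon$, the iterated hypothesis gives the iterated conclusion.}} Write them as $\beta_j(n)$. The iterated hypothesis, with $n_\epsilon=\lceil\epsilon^{-1/2}\rceil$, gives $b_j\df\limsup_{n\to\infty}\beta_j(n)\to0$. Fix $T>0$ and an integer $\ell\geq1$, and apply part (a) with $k_0=0$, $K=\lceil T/\epsilon\rceil$ and $n=\lceil K/\ell\rceil$:
\[
\limsup_{\epsilon\to0}\EE[\Phi]\leq C\Big(\frac1T+\frac{T+1}{\ell}+\frac1\ell\sum_{j<\ell}b_j\Big).
\]
Letting $\ell\to\infty$ leaves $C/T$, which vanishes as $T\to\infty$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical Derivation} \label{sec:TechnicalDerivation}

For a random sequence $Y_k$, write $\avg{Y_k}\df\frac1K\sum_{k\in I}\EE[Y_k]$. Constants in $O(\cdot)$ depend on the same quantities as $C$.

\subsection{Averaging}

We first check that $\vr_k$ may be replaced by $\vr_\infty$ inside such averages.

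\begin{proposition}[Averaging] \label{Pr:Averaging}
Let $\xi_k$ be a fixed entry of $\vr_k-\vr_\infty$. If a function $h$ of the state is bounded by $L$ and $L$-Lipschitz in the maximum norm, then $\magn{\avg{h(X_k)\xi_k}}\leq2L\cE$.
\end{proposition}
\begin{proof}
Note that $\magn{\xi_k}\leq1$. On the $j$th block, $h(X_k)$ is within $L\epsilon n$ of the $\mathfrak{F}_{jn}$-measurable variable $h(X_{jn})$. Conditioning on $\mathfrak{F}_{jn}$ therefore bounds the sum of $\EE[h(X_k)\xi_k]$ over that block by $Ln(\epsilon n+\beta_j(\epsilon,n))$ in absolute value. The window consists of at most $K/n$ blocks and at most $2n$ further indices, and each further index contributes at most $L$. Add these bounds and divide by $K$. \qed
\end{proof}

\subsection{A single strategy vector}

Let $\vx_k\in\mathbf{\Delta}(m)$ be any one of the $d$ strategy vectors, and let $*$ be its best action, i.e., $S_{\pa}^*$ or $\vp^*$. With the threshold $\eta\df\lambda/\gamma$, set
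\[
x_k\df\vx_k[*],\qquad q_k\df\vx_k^\lambda[*]=(1-\lambda)x_k+\frac\lambda m,\qquad z_k\df(1-q_k-\eta)_+.
\]
Thus $z_k\in[0,1]$ is the \emph{excess} of the probability of a wrong selection over $\eta$. The probability $a_k$ that the vector is updated, and the mean payoffs $\mu_k(\cdot)$ of its actions, are
\begin{align*}
&\text{for }\vv_{\pa,k}: & a_k&\df\vw_k^\lambda[\vp], & \mu_k(S)&\df r_{\pa,\infty}(S);\\
&\text{for }\vw_k: & a_k&\df1, & \mu_k(\vp)&\df\sum_{\alpha\in\cA(\vp)}\sum_{S\in\cM}\vv_{\pa,k}^\lambda[S]\,r_{\pa,\infty}(S).
\end{align*}
In both cases $\lambda/\magn{\cP}\leq a_k\leq1$ and $0\leq\mu_k(\cdot)\leq1$.

\begin{proposition}[Small excess] \label{Pr:Excess}
Suppose that $\mu_k(*)-\mu_k(i)\geq\gamma-s_k$ for all $k$ and all $i\neq*$, where the $s_k\geq0$ are random variables. Then $\avg{z_k}=O(\cE+\avg{s_k})$.
\end{proposition}
\begin{proof}
If $m=1$ then $z_k=0$, so let $m\geq2$. Define the \emph{drift}
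\[
D_k\df q_k\,\mu_k(*)-x_k\sum_i\vx_k^\lambda[i]\,\mu_k(i).
\]
We bound $\avg{z_ka_kD_k}$ from below and from above.

(A) Substituting $q_k=x_k-\lambda x_k+\lambda/m$, and using the hypothesis together with $\gamma-s_k\leq\mu_k(*)\leq1$, we get
\begin{align*}
D_k&=\frac\lambda m\,\mu_k(*)+x_k\Big[\sum_{i\neq*}\vx_k^\lambda[i]\big(\mu_k(*)-\mu_k(i)\big)-\lambda\mu_k(*)\Big]\\
&\geq\frac{\lambda\gamma}{m}+x_k\big[\gamma(1-q_k)-\lambda\big]-2s_k.
\end{align*}
The last bracket is positive whenever $z_k>0$. Hence, at every step,
\begin{equation} \label{eq:Lower}
z_ka_kD_k\;\geq\;\frac{\lambda^2\gamma}{m\magn{\cP}}\,z_k-2s_k.
\end{equation}

(B) The definition of $z_k$ gives $z_{k+1}\leq\magn{z_k-(1-\lambda)(x_{k+1}-x_k)}$, so
\[
z_{k+1}^2\leq z_k^2-2(1-\lambda)\,z_k(x_{k+1}-x_k)+\epsilon^2.
\]
We sum over the window. Since $2(1-\lambda)\geq1$, this yields
\begin{equation} \label{eq:Upper}
\frac1\epsilon\avg{z_k(x_{k+1}-x_k)}\leq\frac1{\epsilon K}+\epsilon\leq\cE.
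\end{equation}
By (\ref{eq:UpdateV})--(\ref{eq:UpdateW}), the mean of $(x_{k+1}-x_k)/\epsilon$ given $X_k$ and $\vr_k$ is exactly $a_kD_k$ with $\vr_k$ in place of $\vr_\infty$. This expression is linear in $\vr_k$, and its coefficients are polynomials in $X_k$. Multiplied by $z_k$, they are bounded Lipschitz functions of $X_k$. By Proposition~\ref{Pr:Averaging}, the left side of (\ref{eq:Upper}) therefore equals $\avg{z_ka_kD_k}+O(\cE)$. Thus $\avg{z_ka_kD_k}\leq O(\cE)$, and averaging (\ref{eq:Lower}) completes the proof. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Convergence}}

(A) \emph{Models.} By (H1), Proposition~\ref{Pr:Excess} applies to each $\vv_{\pa,k}$ with $s_k=0$. Its excess $z_{\pa,k}$ thus satisfies $\avg{z_{\pa,k}}=O(\cE)$.

(B) \emph{Partition.} Let $R^*\df R_\infty(\vp^*,\vS^*)\leq1$ and $s_k\df\sum_{\alpha\in\cA(\vp^*)}z_{\vp^*\alpha,k}$. For $\vp\neq\vp^*$, (H1) and (H2) give $\mu_k(\vp)\leq R_\infty(\vp,\vS^*)\leq R^*-2\gamma$. For $\vp^*$, we keep only the terms of the best models and use $\eta\leq\gamma$:
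\[
\mu_k(\vp^*)\geq\sum_{\alpha\in\cA(\vp^*)}(1-\eta-z_{\vp^*\alpha,k})\,r_{\vp^*\alpha,\infty}(S_{\vp^*\alpha}^*)\geq R^*-\gamma-s_k.
\]
So Proposition~\ref{Pr:Excess} applies to $\vw_k$. Since $\avg{s_k}=O(\cE)$ by (A), the excess of $\vw_k$ also has average $O(\cE)$.

(C) \emph{Fraction of time.} Let $Z_k$ be the sum of the $d$ excesses, so that $\avg{Z_k}=O(\cE)$. If $Z_k\leq\eta$, then each strategy vector satisfies $(1-\lambda)(1-x_k)\leq1-q_k\leq2\eta$. As $\lambda\leq1/4$, this gives
\[
\|\vx_k-\ve_*\|_2\leq\sqrt2\,(1-x_k)\leq4\eta,
\]
and so $X_k\in\mathcal{N}_{\delta(\lambda)}(\vv^*,\vw^*)$. By Markov's inequality, $\EE[\Phi]\leq\avg{Z_k}/\eta=O(\cE)$. This is part (a).

For part (b), take $n=n_\epsilon$. The first three terms of (\ref{eq:Error}) tend to zero, since $n/K=\epsilon n/(\epsilon K)$. Given $\zeta>0$, Assumption~\ref{As:Mean} provides $j_0$ such that $\beta_j(\epsilon,n_\epsilon)\leq\zeta$ for all $j\geq j_0$ and all small $\epsilon$. Every bias is at most one, so the last term is then at most $\zeta+j_0n/K$, whatever $k_0$ is. Hence $\cE\to0$ uniformly in $k_0$. \qed

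%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Work} \label{sec:Conclusions}

The convergence theorem of \cite{CN16} follows from the drift inequality (\ref{eq:Lower}), a telescoping sum and a block average. The inequality holds on the whole simplex, including its suboptimal vertices, where the perturbation keeps the drift positive. This is why the separate global and local stability analyses can be dropped. The constant $C$ obtained here grows polynomially in $1/\lambda$. Its best possible order, which matters when $\lambda$ and $\epsilon$ are tuned together, is not determined by this argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
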